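\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1}.}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\begin{document}

\title{{\bf Non-existence of optimal controls for scalar rough differential equations with arbitrary noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This note concerns the pathwise control of the drift of a scalar rough differential equation. Optimal relaxed controls are known to exist, and we show that no choice of noise makes relaxation unnecessary. Given a smooth bounded noise coefficient and any law for the driving path, we construct a deterministic $C^\infty$ running cost $\ell(t,x)$ with the following property. Almost surely, for every bounded Lipschitz drift whose velocity sets are all non-convex, there is no optimal ordinary control. The cost may be taken in any non-quasi-analytic Denjoy--Carleman class. This regularity is optimal: for additive fractional Brownian noise and velocities $\pm1$, every quasi-analytic cost almost surely admits an optimal ordinary control.
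\end{abstract}

\section{Introduction}

When the velocities available to a controller do not form a convex set, minimizing sequences may oscillate, and the optimum is sought among relaxed (measure-valued) controls. Mazliak and Nourdin \cite{MN} carried out this programme for the scalar equation
\begin{equation}\label{rde}
x^u_t=x_0+\int_0^t\sigma(s,x^u_s)\,dg_s+\int_0^t b(s,x^u_s,u_s)\,ds,\qquad t\in[0,1],
\end{equation}
where $g$ is H\"older continuous of index greater than $1/2$ and $u$ takes values in a compact set $U$. They proved that a cost such as
\begin{equation}\label{cost}
J(u)=\int_0^1\ell(t,x^u_t)\,dt
\end{equation}
attains its minimum over relaxed controls, and that this minimum equals the infimum over ordinary ones.

For a {\it prescribed} $g$, one cannot do better. Take the model problem
\begin{equation}\label{model}
x^u_t=g_t+\int_0^tu_s\,ds,\qquad u_s\in\{-1,1\},
\end{equation}
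with $\ell(t,x)=(x-g_t)^2$. This is the classical zigzag example \cite{Young}, and its infimum is not attained. But equation (\ref{rde}) is meant for a {\it random} $g$, typically a fractional Brownian motion (fBm), and the cost is then fixed before $g$ is drawn. The example is no longer available, since the cost cannot see which part of the motion is due to the control. Two lines of earlier work bear on this situation.
\begin{enumerate}
\item Control problems solved separately for each sample path were studied by Davis and Burstein \cite{DB} and Buckdahn and Ma \cite{BM}, and were put in the framework of rough paths by Diehl, Friz and Gassiat \cite{DFG}. Chakraborty, Honnappa and Tindel \cite{CHT} prove an existence theorem in that framework. As in \cite{MN}, the optimal control is a relaxed one.
\item In several neighbouring problems, randomness or genericity replaces convexity. For non-anticipating controls and non-degenerate Brownian noise, optimal ordinary controls exist in the weak formulation (Davis \cite{Davis}). Non-convex deterministic problems have solutions for generic integrands (see Zaslavski \cite{Zas}). Brownian motion has also been used to select extremal solutions of differential inclusions (Colombo and Goncharov \cite{CG}, following a programme of Bressan).
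\end{enumerate}
The second line suggests that a sufficiently irregular noise might improve the theorem of \cite{MN}.
\begin{quote}
{\bf Problem}: Is there a law for $g$ such that, for every smooth deterministic $\ell$, an optimal ordinary control exists almost surely, without any convexity assumption?
\end{quote}
The answer is no. We distinguish two cases, according to the regularity of the cost.
\begin{enumerate}
\item Let $\sigma$ be bounded with bounded derivatives of all orders. For {\it every} law of $g$, which may be a multidimensional geometric H\"older rough path, we construct a smooth cost $\ell(t,x)$ such that almost surely an ordinary control $u$ can be optimal only if $b(1,x^u_1,U)$ is convex (Theorem \ref{main}). The same cost and the same null set serve for all $x_0$, all $U$ and all bounded Lipschitz $b$. This is a converse, under arbitrary noise, to Filippov's theorem \cite{Fil} that convexity of the velocity sets implies existence. In the model problem, one can even force every optimal relaxed control to be close to $\frac12(\delta_{-1}+\delta_1)$ at most times, with probability close to one (Theorem \ref{half}).
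\item This cost can be chosen in any non-quasi-analytic class. An elementary argument shows that one cannot go further: for the model problem driven by fBm, quasi-analytic costs admit optimal ordinary controls (Corollary \ref{dich}).
\end{enumerate}
We know of no earlier example of almost sure non-existence for (\ref{model}) with a deterministic continuous cost, even when $g$ is a Brownian motion. Our cost depends on time and on the law of the noise, and the controls may depend on the whole path $g$, as in \cite{MN}.

The idea is the following. At the $n$-th of a sequence of time scales, the cost asks the state to pass through periodic arrays of narrow gates. Whatever the noise does, this obliges the drift to fluctuate by about $\eta_n=1/(n\log n)$ around its mean at the previous scale. Since $\sum\eta_n=\infty$, these fluctuations eventually reach the largest or smallest available drift, and some gates are missed. An optimal trajectory postpones this to the finest possible scale, so it fluctuates no more than it must. Since $\sum\eta_n^2<\infty$, its local mean drifts then behave like a martingale of small total variance, which cannot converge to the extreme values.

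Section 2 fixes the setting and recalls some classical facts. Section 3 contains the construction, and Section 4 treats quasi-analytic costs.

\section{Flows, relaxed controls and classes of costs}

The noise will enter only through the flow of the uncontrolled equation. For $K\ge1$, let $\F_K$ be the set of continuous maps $\phi:[0,1]\times\R\to\R$ such that $\phi_0(y)=y$ and the derivative $\phi'_t(y)$ in $y$ exists and satisfies
\begin{equation}\label{flow}
K^{-1}\le\phi'_t(y)\le K,\qquad |\phi'_t(y)-\phi'_s(z)|\le K\big(|t-s|^{1/K}+|y-z|\big).
\end{equation}
These sets increase with $K$ and are closed under locally uniform convergence. An element of $\F=\bigcup_K\F_K$ is called a {\it flow}. There are two basic examples.
\begin{itemize}
\item Additive noise: $\phi_t(y)=y+g_t$, where $g$ is any continuous function with $g_0=0$.
\item The flow of $dx=\sigma(t,x)\,dg$, where $\sigma\in C_b^\infty(\R^2,\R^d)$ and $g$ is a geometric $\beta$-H\"older rough path in $\R^d$, $\beta>0$. For $\beta>1/2$ this is a Young equation. Here $\log\phi'_t(y)=\int_0^t\partial_x\sigma(s,\phi_s(y))\,dg_s$, so $(t,\phi_t,\log\phi'_t)$ solves a rough equation with $C_b^\infty$ vector fields. The standard estimates \cite[Chapters 10 and 11]{FV} give (\ref{flow}), and show that a law for $g$ induces a Borel law on $\F$.
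\end{itemize}

A {\it system} consists of a flow $\phi$, a point $x_0\in\R$, a non-empty compact metric space $U$, and a bounded continuous $b:[0,1]\times\R\times U\to\R$ which is Lipschitz in $(t,x)$, uniformly on $U$. We write $b_-(t,x)$ and $b_+(t,x)$ for the minimum and the maximum of $b(t,x,\cdot)$, and $B=\max(1,\sup|b|)$.

A {\it relaxed control} is a measurable family $(q_t)$ of probability measures on $U$. It is {\it ordinary} if $q_t=\delta_{u_t}$. The associated state is
\begin{equation}\label{ode}
x_t=\phi_t(y_t),\qquad\mbox{where}\quad \phi'_t(y_t)\,\dot y_t=\int_Ub(t,\phi_t(y_t),a)\,q_t(da),\quad y_0=x_0.
\end{equation}
In both examples, this is the usual flow representation of the solution of (\ref{rde}); see \cite{DFG}.

\begin{definition}
The drift of a Lipschitz function $y$ is the function $t\mapsto\phi'_t(y_t)\dot y_t$. A path is a Lipschitz function on $[0,1]$, starting at $x_0$, whose drift is bounded by $B$. A trajectory is a path whose drift belongs to $[b_-(t,\phi_t(y_t)),b_+(t,\phi_t(y_t))]$ for almost every $t$.
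\end{definition}

Equation (\ref{ode}) is an ordinary differential equation whose right-hand side, after division by $\phi'$, is bounded and Lipschitz in $y$. The classical theory therefore gives the following (see \cite{Fil,Young} and \cite[Corollary 1 and Proposition 4]{MN}).

\begin{prop}\label{classic}
The trajectories are exactly the solutions $y$ of (\ref{ode}) for relaxed controls. A trajectory comes from an ordinary control if and only if its drift belongs to $b(t,x_t,U)$ almost everywhere. If $\ell$ is continuous, the cost $\int_0^1\ell(t,x_t)dt$ attains its minimum over trajectories, and this minimum is the infimum over ordinary controls.
\end{prop}

Thus an optimal ordinary control yields an optimal trajectory. Such a control exists whenever all the sets $b(t,x,U)$ are intervals.

Finally, let $(M_k)$ be a positive sequence with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$, so that $M_iM_k\le M_{i+k}$. The Denjoy--Carleman class $C\{M\}$ consists of the smooth functions $f$ such that $\sup|\partial^\alpha f|\le AC^{|\alpha|}M_{|\alpha|}$ for some $A,C$ and all $\alpha$. It is {\it quasi-analytic} if $\sum M_{k-1}/M_k=\infty$. We use two facts.
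\begin{itemize}
\item In a quasi-analytic class, a function on $\R$ with a zero of infinite order vanishes identically \cite[Theorem 19.11]{Rudin}.
\item If the class is not quasi-analytic, for instance if $M_k=(k!)^2$, there are cut-off functions at every scale with
\begin{equation}\label{cutoff}
0\le f\le1,\qquad \sup|f^{(k)}|\le A\,2^kM_k\quad(k\ge0),
\end{equation}
where only $A$ depends on the scale. Indeed, put $a_k=M_{k-1}/M_k$ and decrease finitely many terms to make $\sum a_k$ as small as desired. The convolution of an indicator function with the uniform laws on all the $[0,a_k]$ has its $k$-th derivative bounded by $2^k/(a_1\cdots a_k)$; compare \cite[Theorem 1.3.5]{Hor}.
\end{itemize}

\section{First case: when the cost is only smooth}

Throughout this section, $P$ is a Borel probability measure on $\F$ and $C\{M\}$ is a class which is not quasi-analytic.

\begin{thm}\label{main}
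There exist a non-negative function $\ell\in C\{M\}$ on $\R^2$ and a Borel set $\Omega\subset\F$ with $P(\Omega)=1$ such that the following holds for every system $(\phi,x_0,U,b)$ with $\phi\in\Omega$. If $u$ minimizes (\ref{cost}) among ordinary controls, then $b(1,x^u_1,U)$ is an interval.

In particular, if $\phi\in\Omega$, $U\subset\R$ and $b(t,x,a)=a$, an optimal ordinary control exists if and only if $U$ is an interval.
\end{thm}

Theorem \ref{main} only mentions the final time, but relaxation can be forced on nearly the whole time interval.

\begin{thm}\label{half}
Suppose that $P$ is carried by additive flows, and let $\eps>0$. The cost in Theorem \ref{main} can be chosen so that, with probability at least $1-\eps$, every optimal relaxed control of the model problem (\ref{model}) satisfies
$$\int_0^1\Big|q_t(\{1\})-\frac12\Big|\,dt\le\eps .$$
\end{thm}

We prepare the two proofs in three steps.

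\bigskip\noindent{\it First step: construction of the cost.}\medskip

By tightness, there are increasing compact sets $\K_n\subset\F_n$ with $P(\K_n)\to1$. Call a system {\it $n$-bounded} if $\phi\in\K_n$, $|x_0|\le n$, $|b|\le n$ and $b$ is $n$-Lipschitz in $(t,x)$. The paths $\xi$ of such a system satisfy $|\dot\xi|\le n^2$ and $|\xi|\le2n^2$. Hence the functions $t\mapsto\phi_t(\xi_t)$, over all paths of all $n$-bounded systems, form an equicontinuous family.

Fix an integer $n_0\ge3$. For $m\ge n\ge n_0$, put
$$\eta_n=\frac1{n\log n},\qquad\eps_n=2^{-n},\qquad S(n,m)=\sum_{n\le k<m}\eta_k .$$

We define by induction the {\it cells of level $n$}. They are finitely many disjoint closed intervals of a common length $\delta_n$. The only cell of level $n_0$ is $[0,1]$. Given the cells of level $n$, we shall choose an integer $N_n$, set $h_n=\delta_n/N_n$, and choose $\tau_n\in(0,h_n)$. A cell $I=[s,s+\delta_n]$ then has {\it nodes} $t_j=s+jh_n$, $0\le j\le N_n$, and {\it children}
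$$I_j=[t_j+\tau_n,t_{j+1}],\qquad 0\le j<N_n .$$
The children are the cells of level $n+1$. At each interior node $t_j$, $0<j<N_n$, of each cell of level $n$, we place a {\it gate of level $n$}. This is a set
$$\Lambda_j=\theta_j+2\eta_nh_n\Z\subset\R,$$
whose shift $\theta_j$ is also to be chosen. When the level is clear we drop the index $n$ from $N$, $h$ and $\eta$. We write $\av{\cdot}$ for the average over $0\le j<N$.

Given a flow $\phi$, a {\it chain} in $I$ is a sequence $(y_0,\dots,y_N)$ such that $|y_0|\le2n^2$, $\phi_{t_j}(y_j)\in\Lambda_j$ for $0<j<N$, and the {\it steps}
$$w_j=\frac{\phi_{t_{j+1}}(y_{j+1})-\phi_{t_{j+1}}(y_j)}{h},\qquad0\le j<N,$$
are bounded by $2n$. If $\phi\in\F_n$, a chain satisfies $|y_{j+1}-y_j|\le2n^2h$ and $|y_j|\le4n^2$.

\begin{lemma}\label{equi}
Let the cells of level $n$ be given. For every large enough $N$, one can choose the shifts and a Borel set $\mathcal N_n$ with $P(\mathcal N_n)\le\eps_n$ so that the following holds for $\phi\in\F_n\setminus\mathcal N_n$. For every chain in a cell of level $n$, and every arc $A$ of the circle $\R/2\eta\Z$,
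\begin{equation}\label{disc}
\Big|\av{{\bf 1}_A(w_j)}-\frac{|A|}{2\eta}\Big|\le\eps_n .
\end{equation}
\end{lemma}
\pf{Lemma \ref{equi}} Draw the shifts independently and uniformly in $[0,2\eta h)$. In a given cell, put
$$\alpha_j(z)=\frac{\theta_{j+1}-\theta_j-\phi_{t_{j+1}}(z)+\phi_{t_j}(z)}{h},\qquad1\le j\le N-2 .$$
For fixed $\phi$ and $z$, these variables are independent and uniform modulo $2\eta$. Group their indices into blocks of $L=\lceil\log^2N\rceil$ consecutive integers, so that at most $L+1$ of the indices $0,\dots,N-1$ are left out. Cut the circle into $Q=\lceil16/\eps_n\rceil$ equal arcs, and call any union of consecutive ones a basic arc.

Consider a cell, a block, a basic arc $A'$ and a point $z\in h\Z\cap[-4n^2,4n^2]$. By Hoeffding's inequality, the proportion of $j$ in the block with $\alpha_j(z)\in A'$ differs from $|A'|/2\eta$ by more than $\eps_n/4$ with probability at most $2\exp(-L\eps_n^2/8)$. As $n$ is fixed, there are $O(N^2)$ such choices. So the probability that some deviation occurs tends to $0$ as $N\to\infty$, uniformly in $\phi$. By Fubini's theorem, for large $N$ we can fix the shifts so that the Borel set $\mathcal N_n$ of flows for which some deviation occurs has $P(\mathcal N_n)\le\eps_n$.

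Let $\phi\in\F_n\setminus\mathcal N_n$ and take a chain. Then $w_j\equiv\alpha_j(y_j)$ modulo $2\eta$ for $1\le j\le N-2$. For each block, there is a grid point $z$ with $|y_j-z|\le3n^2Lh$ throughout the block. By (\ref{flow}), $\alpha_j$ is Lipschitz with constant $nh^{1/n-1}$. Therefore, if $N$ is large,
$$|\alpha_j(y_j)-\alpha_j(z)|\le3n^3Lh^{1/n}<2\eta/Q .$$
The $2\eta/Q$-neighbourhood of an arc $A$ lies in a basic arc of length at most $|A|+8\eta/Q$. In each block, the proportion of $j$ with $w_j\in A$ is thus at most $|A|/2\eta+\eps_n/2$. If also $(L+1)/N\le\eps_n/2$, we obtain the upper bound in (\ref{disc}). The lower bound follows by passing to the complementary arc.\fin

Let $\res(z)\in[0,2\eta)$ denote the residue of $z$ modulo $2\eta$. Integrating (\ref{disc}) and using $2\eta\le1$, we get, for every $w\in\R$,
\begin{equation}\label{res}
\big|\av{\res(w-w_j)}-\eta\big|\le\eps_n,\qquad\big|\av{\res(w_j-w)}-\eta\big|\le\eps_n .
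\end{equation}

We choose $N_n$ and the shifts as in Lemma \ref{equi}. Taking each $N_{n-1}$ large enough makes $\delta_n$ so small that, for $n>n_0$, every $n$-bounded system has the following two properties.
\begin{itemize}
\item[(A)] For every path $\xi$, the functions $b_\pm(t,\phi_t(\xi_t))$ oscillate by at most $\eps_n$ on intervals of length $\delta_n$.
\item[(B)] $|\phi'_t(y)/\phi'_s(z)-1|\le\eps_n/(2n)$ whenever $|t-s|\le\delta_n$ and $|y-z|\le4n^2\delta_n$.
\end{itemize}
For $n\ge n_0$, once $N_n$ is chosen, put $r_n=\eps_nh_n/(6n^2)$ and take $\tau_n$ so small that:
\begin{itemize}
\item[(C)] $2n\tau_n\le\eps_nh_n$, and for every path $\xi$ of an $n$-bounded system, $\phi_t(\xi_t)$ oscillates by at most $r_n$ on intervals of length $\tau_n$.
\end{itemize}

Let $\chi_n$ be supported in $(0,\tau_n)$ and equal to $1$ on the middle third of this interval. Let $\psi_n$ vanish at distance at most $r_n$ from $2\eta_nh_n\Z$ and equal $1$ at distance at least $2r_n$. We take both to satisfy (\ref{cutoff}) with a constant $A_n$. The cost is
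\begin{equation}\label{ell}
\ell=\sum_{n\ge n_0}\rho_n\ell_n,\qquad\ell_n(t,x)=\sum_{\text{gates of level }n}\chi_n(t-t_j)\,\psi_n(x-\theta_j),
\end{equation}
where the numbers $\rho_n>0$ decrease fast enough that
\begin{equation}\label{rho}
\sum_n\rho_nA_n^2\le1\qquad\mbox{and}\qquad\sum_{k>n}\rho_k<\frac{\rho_n\tau_n}3\quad\mbox{for all }n .
\end{equation}
The intervals $(t_j,t_j+\tau_n)$ are disjoint. Hence $0\le\ell_n\le1$ and $|\partial_t^i\partial_x^k\ell|\le2^{i+k}M_{i+k}$, so that $\ell\in C\{M\}$. Note that $\ell_k(t,\cdot)=0$ when $t$ lies in a cell of level greater than $k$. Finally, set
$$\Omega_n=\K_n\setminus\bigcup_{k\ge n}\mathcal N_k,\qquad\Omega=\bigcup_{n\ge n_0}\Omega_n .$$
The sets $\Omega_n$ increase and $P(\Omega_n)\ge P(\K_n)-2\eps_n$, so $P(\Omega)=1$.

\bigskip\noindent{\it Second step: the drift needed to pass the gates.}\medskip

Fix a system with $\phi\in\Omega$. Choose $n_1>n_0$ such that the system is $n_1$-bounded and $\phi\in\Omega_{n_1}$. {\it All the cells considered below have level at least $n_1$}, so that (A), (B), (C), (\ref{disc}) and (\ref{res}) are available.

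Over a cell of level $n$, paths and chains stay within $2n^2\delta_n$ of their initial point. We shall use (B) in the following way: in a quantity of modulus at most $2n$, replacing a factor $\phi'$ by its value at another point of this region produces an error of at most $\eps_n$.

Fix also an optimal trajectory $y$, with state $x_t=\phi_t(y_t)$ and drift $v_t$. For a cell $I$ of level $n$ with left endpoint $s$, put
$$v(I)=\frac1{|I|}\int_Iv_t\,dt,\qquad b_\pm(I)=b_\pm(s,x_s).$$
By (A),
\begin{equation}\label{speed}
b_-(I)-\eps_n\le v_t\le b_+(I)+\eps_n\quad\mbox{for almost every }t\in I .
\end{equation}
By (C), $v(I_j)$ is within $\eps_n$ of the mean of $v$ over $[t_j,t_{j+1}]$. In particular,
\begin{equation}\label{mart}
|\av{v(I_j)}-v(I)|\le\eps_n .
\end{equation}

We say that a function $\xi$ {\it hits} a gate of level $n$ if $\phi_{t_j}(\xi_{t_j})\in\Lambda_j$, and that it {\it clears} the gate if $\phi_{t_j}(\xi_{t_j})$ is within $3r_n$ of $\Lambda_j$. By (C), a path pays nothing for a gate that it hits, and pays at least $\rho_n\tau_n/3$ for a gate that it does not clear.

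\begin{lemma}\label{build}
Let $\xi$ be a path with mean drift $c$ on a cell $I$ of level $n$. There is a Lipschitz function, equal to $\xi$ except between the endpoints of $I$, which hits all the gates of level $n$ in $I$ and whose drift on $I$ is within $\eta_n+4\eps_n$ of $c$.
\end{lemma}
\pf{Lemma \ref{build}} Put $y_0=\xi_{t_0}$, $p=\phi'_{t_0}(y_0)$ and $\bar c=p\,(\xi_{t_N}-y_0)/|I|$. By (B), $|\bar c-c|\le\eps_n$. Let
$$W=[\bar c-\eta-2\eps_n,\ \bar c+\eta+2\eps_n]\subset[-2n,2n].$$
Define $R_0=\{y_0\}$, and let $R_{j+1}$ be the preimage under $\phi_{t_{j+1}}$ of $(\phi_{t_{j+1}}(R_j)+hW)\cap\Lambda_{j+1}$, with the convention $\Lambda_N=\R$. Thus $R_N$ is the set of endpoints of the chains which start at $y_0$ and have all their steps in $W$.

By (B), the map $\phi_{t_{j+1}}\circ\phi_{t_j}^{-1}$ sends consecutive points of $\Lambda_j$ to points at distance at most $2\eta h(1+\eps_n)\le h|W|$. It follows by induction that each $\phi_{t_{j+1}}(R_j)+hW$ is an interval of length greater than $2\eta h$, and that $\phi_{t_j}(R_j)$ is a non-empty set of consecutive points of $\Lambda_j$ for $0<j<N$. In particular $R_N$ is an interval.

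Consider the chain which always takes the largest step allowed in $W$. Its steps satisfy $0\le\max W-w_j<2\eta$, so (\ref{res}) gives $\av{w_j}\ge\bar c+\eps_n$. By (B), $w_j$ is within $\eps_n$ of $p\,(y_{j+1}-y_j)/h$. Hence $p\,(y_N-y_0)/|I|\ge\bar c$, which means $y_N\ge\xi_{t_N}$. In the same way, the chain which always takes the smallest step ends at or below $\xi_{t_N}$. Therefore $\xi_{t_N}\in R_N$.

Take a chain with steps in $W$ from $\xi_{t_0}$ to $\xi_{t_N}$, and interpolate it linearly. By (B), the resulting drift on $[t_j,t_{j+1}]$ is within $\eps_n$ of $w_j$, and so within $\eta+4\eps_n$ of $c$.\fin

\begin{lemma}\label{prior}
Let $I$ be a cell of level $n$, and let $m\ge n$. Suppose that some path, equal to $y$ outside $I$ and at its left endpoint, has a mean drift $c$ on $I$ such that
$$\min\big(b_+(I)-c,\ c-b_-(I)\big)\ge S(n,m)+9\eps_n .$$
Then $y$ clears all the gates of levels $n,\dots,m-1$ in $I$.
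\end{lemma}
\pf{Lemma \ref{prior}} We may assume $m>n$. Apply Lemma \ref{build} in $I$, then in its children, and so on through level $m-1$. After each stage, the drift on $I$ is within $S(n,m)+8\eps_n$ of $c$, and so lies in $[b_-(I)+\eps_n,b_+(I)-\eps_n]$. Each stage therefore produces a path, which is a trajectory by (A). No stage changes the values at the nodes of the earlier ones.

The final trajectory agrees with $y$ outside $I$ and hits all the gates of levels $n,\dots,m-1$ in $I$. Its cost on $I$ is at most $\sum_{i\ge m}\rho_i$. If $y$ did not clear one of these gates, say of level $k$, its cost on $I$ would be at least $\rho_k\tau_k/3$. By (\ref{rho}), this contradicts the optimality of $y$.\fin

The next lemma shows that the fluctuation $\eta_n$ of Lemma \ref{build} cannot be reduced. It is essential that the two lemmas have the same leading term.

\begin{lemma}\label{loss}
Let $I$ be a cell of level $n$.
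\begin{itemize}
\item[(i)] If $y$ clears the gates of level $n$ in $I$, there is a chain in $I$ whose steps satisfy $|w_j-v(I_j)|\le3\eps_n$ for all $j$, and $|\av{w_j}-v(I)|\le2\eps_n$.
\item[(ii)] If $m\ge n$ and $y$ clears the gates of levels $n,\dots,m-1$ in $I$, there are cells $I^+,I^-\subset I$ of level $m$ with
$$v(I^+)\ge v(I)+S(n,m)-12\eps_n,\qquad v(I^-)\le v(I)-S(n,m)+12\eps_n .$$
\end{itemize}
\end{lemma}
\pf{Lemma \ref{loss}} (i) Start from the sequence $(y_{t_j})$, and move each interior term by at most $3nr_n$ so that its image under $\phi_{t_j}$ lies in $\Lambda_j$. The $j$-th step of the new sequence is within $6n^2r_n/h=\eps_n$ of
$$\frac{\phi_{t_{j+1}}(y_{t_{j+1}})-\phi_{t_{j+1}}(y_{t_j})}h=\frac1h\int_{t_j}^{t_{j+1}}\phi'_{t_{j+1}}(y_t)\,\dot y_t\,dt .$$
By (B), this is within $\eps_n$ of the mean of $v$ over $[t_j,t_{j+1}]$. Both estimates follow, as does the bound $|w_j|\le2n$.

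(ii) The case $m=n$ is trivial. Otherwise take the chain of (i) and let $w=\max_jw_j$. Since $w-w_j\ge\res(w-w_j)$, (\ref{res}) gives $w\ge\av{w_j}+\eta_n-\eps_n$. So some child satisfies $v(I_j)\ge v(I)+\eta_n-6\eps_n$. We repeat the argument in this child, and so on, and use $\sum_{k\ge n}\eps_k=2\eps_n$. The second inequality is symmetric.\fin

\bigskip\noindent{\it Third step: the drift of an optimal trajectory.}\medskip

The {\it margin} of a cell is $d(I)=\min\big(b_+(I)-v(I),\ v(I)-b_-(I)\big)$.

\begin{lemma}\label{key}
Let $\kappa\in(0,1]$, and let $n$ exceed a threshold depending only on $\kappa$. If $I$ is a cell of level $n$ with $d(I)\ge\kappa$, then:
\begin{itemize}
\item[(i)] $\av{(v(I_j)-v(I))^2}\le32B\,n^{-1-\kappa/2}$;
\item[(ii)] $v(I_j)-v(I)$ belongs to $[\eta_n/4,2\eta_n]$ for some child, and to $[-2\eta_n,-\eta_n/4]$ for another.
\end{itemize}
\end{lemma}
\pf{Lemma \ref{key}} Put $e=2n^{-1-\kappa/2}$. We take $n$ so large that
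$$\eta_n+9\eps_n\le\kappa/2,\qquad19\eps_n\le e/2,\qquad e\le\eta_n/100 .$$
Since $\sum\eta_k=\infty$, there is a largest $m$ with $S(n,m)+9\eps_n\le d(I)$, and $m>n$. By its maximality,
$$\kappa-9\eps_n<S(n,m+1)\le\eta_n+\log\log m-\log\log n .$$
Hence $m\ge n^{1+\kappa/2}$ and $\eta_m\le e/2$. By Lemma \ref{prior}, applied to the path $y$ itself, $y$ clears the gates of levels $n,\dots,m-1$ in $I$.

Suppose that $d(I)=b_+(I)-v(I)$; the other case is symmetric. For every child, Lemma \ref{loss}(ii) and (\ref{speed}) give
$$v(I_j)+S(n+1,m)-6\eps_n\le b_+(I)+\eps_n\le v(I)+S(n,m+1)+10\eps_n .$$
Thus $v(I_j)\le v(I)+\eta_n+\eta_m+16\eps_n$. All the steps of the chain of Lemma \ref{loss}(i) therefore satisfy
$$w_j\le w^*:=v(I)+\eta+e .$$

We now turn this one-sided bound into a two-sided bound on average. Put $s_j=\res(w^*-w_j)$ and $f_j=w^*-s_j$. Then $f_j\ge w_j$, and by (\ref{res}),
$$\av{f_j-w_j}=w^*-\av{s_j}-\av{w_j}\le e+3\eps_n .$$
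Consequently,
\begin{equation}\label{L1}
\av{|f_j-v(I_j)|}\le e+6\eps_n\le2e .
\end{equation}
Moreover $f_j-v(I)=\eta+e-s_j$ has modulus at most $2\eta$, so $|f_j-v(I_j)|\le3B$. It follows that
$$\av{(v(I_j)-v(I))^2}\le8\eta^2+12Be\le32B\,n^{-1-\kappa/2},$$
which is (i).

By (\ref{disc}), each of the conditions $s_j\le\eta/2$ and $s_j\ge3\eta/2$ holds for a proportion at least $1/4-\eps_n\ge1/5$ of the indices. By (\ref{L1}), $|f_j-v(I_j)|>\eta/8$ holds for a proportion at most $16e/\eta<1/5$. So each of the two conditions holds for some $j$ with $|f_j-v(I_j)|\le\eta/8$. These two indices give (ii).\fin

\begin{lemma}\label{stay}
Let $\kappa\in(0,1]$, and let $n$ exceed a threshold depending only on $\kappa$ and $B$. If $I$ is a cell of level $n$ with $d(I)\ge3\kappa$, then $|v_t-v(I)|\le\kappa$ on a subset of $I$ of measure at least $(1-\kappa)|I|$.
\end{lemma}
\pf{Lemma \ref{stay}} Let $E$ be the set of points of $I$ which lie in a cell of every level. By (C),
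$$|E|=|I|\prod_{k\ge n}(1-\tau_k/h_k)\ge(1-2\eps_n)|I| .$$
Draw a point $t$ uniformly in $E$, and let $I^{(k)}$ be the cell of level $k\ge n$ which contains it. Given $I^{(k)}$, the cell $I^{(k+1)}$ is uniform among its children. Put $V_k=v(I^{(k)})-v(I)$, and let $\nu$ be the first $k$ with $|V_k|>\kappa$.

If $k<\nu$, then $d(I^{(k)})\ge2\kappa-\eps_n\ge\kappa$ by (A). On this event, (\ref{mart}) and Lemma \ref{key}(i) give
$$\mathbb E\big[V_{k+1}^2-V_k^2\mid I^{(k)}\big]\le2\kappa\eps_k+32B\,k^{-1-\kappa/2}.$$
Summing up to time $\nu$, we obtain
$$\kappa^2\,\mathbb P(\nu<\infty)\le\sup_k\mathbb E\big[V_{k\wedge\nu}^2\big]\le\sum_{k\ge n}\big(2\kappa\eps_k+32B\,k^{-1-\kappa/2}\big).$$
For large $n$, we thus have $\mathbb P(\nu<\infty)\le\kappa/2$ and $2\eps_n\le\kappa/2$. By Lebesgue's differentiation theorem, $V_k\to v_t-v(I)$ almost surely, and the lemma follows.\fin

It remains to find a cell with a positive margin. This is where we use that the final state is free.

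\begin{lemma}\label{last}
The cell $I$ of level $n$ which contains the time $1$ satisfies
$$\Big|v(I)-\frac{b_-(I)+b_+(I)}2\Big|\le\eta_n+22\eps_n .$$
\end{lemma}
\pf{Lemma \ref{last}} Write $b_\pm(I)=c\pm D$. If $D<9\eps_n$, the result follows from (\ref{speed}). Otherwise, let $m\ge n$ be the largest integer with $S(n,m)+9\eps_n\le D$. Apply Lemma \ref{prior} to the path which follows $y$ up to the beginning of $I$ and has constant drift $c$ afterwards. Lemma \ref{loss}(ii) and (\ref{speed}) then give
$$|v(I)-c|\le D-S(n,m)+13\eps_n\le\eta_m+22\eps_n ,$$
and $\eta_m\le\eta_n$.\fin

\pf{Theorem \ref{main}} Let $u$ be an optimal ordinary control. By Proposition \ref{classic}, its trajectory $y$ is optimal, and $v_t\in b(t,x_t,U)$ almost everywhere. Put $a_\pm=b_\pm(1,x_1)$, and suppose that some $w\in(a_-,a_+)$ does not belong to the compact set $b(1,x_1,U)$. By continuity, we can choose $\kappa\in(0,1)$ such that
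\begin{equation}\label{hole}
\operatorname{dist}\big(w,b(t,x_t,U)\big)\ge4\kappa\qquad\mbox{for all }t\in[1-\kappa,1].
\end{equation}
The interval $G=[a_-+4\kappa,a_+-4\kappa]$ then contains both $w$ and $(a_-+a_+)/2$.

Let $I^{(n)}$ be the cell of level $n$ containing $1$. We take $n$ beyond the thresholds of Lemmas \ref{key} and \ref{stay}, and so large that $2\eta_n\le\kappa/2$, $I^{(n)}\subset[1-\kappa,1]$, and $|b_\pm(t,x_t)-a_\pm|\le\kappa/2$ on $I^{(n)}$. By Lemma \ref{last}, we may also assume that $v(I^{(n)})$ is within $\kappa/2$ of $G$. Any cell $I\subset I^{(n)}$ such that $v(I)$ is within $\kappa/2$ of $G$ has margin $d(I)\ge3\kappa$.

Suppose that $v(I^{(n)})\le w$; the other case is symmetric. As long as $v(I^{(k)})\le w$, use Lemma \ref{key}(ii) to choose a child $I^{(k+1)}$ of $I^{(k)}$ with
$$\eta_k/4\le v(I^{(k+1)})-v(I^{(k)})\le2\eta_k .$$
All the values obtained lie between $v(I^{(n)})$ and $w+\kappa/2$, so all these cells have margin at least $3\kappa$. Since $\sum\eta_k=\infty$, the procedure ends at a cell $I^{(k)}$ with $w<v(I^{(k)})\le w+\kappa/2$. By Lemma \ref{stay}, $|v_t-w|\le2\kappa$ on a subset of $I^{(k)}$ of positive measure. This contradicts (\ref{hole}), and so $b(1,x_1,U)=[a_-,a_+]$.

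The last assertion of the theorem follows from this and Proposition \ref{classic}.\fin

\pf{Theorem \ref{half}} In the model problem, $b_\pm=\pm1$, $B=1$ and $\phi'=1$. Properties (A) and (B) therefore hold at level $n_0$ as well. So, for an additive flow in $\Omega_{n_0}$, all the lemmas apply with $n_1=n_0$.

Let $\kappa=\min(\eps,1)/4$. The sets $\K_n$ and the threshold of Lemma \ref{stay} do not depend on $n_0$. We may thus choose $n_0$ beyond this threshold, with
$$P(\K_{n_0})-2\eps_{n_0}\ge1-\eps,\qquad\eta_{n_0}+22\eps_{n_0}\le\kappa .$$
Then $P(\Omega_{n_0})\ge1-\eps$. On this event, let $q$ be an optimal relaxed control; its drift is $v_t=2q_t(\{1\})-1$. Lemma \ref{last} gives $|v([0,1])|\le\kappa$, so $d([0,1])\ge3\kappa$. By Lemma \ref{stay}, $|v_t|\le2\kappa$ outside a set of measure at most $\kappa$. Hence $\int_0^1|v_t|dt\le3\kappa\le\eps$.\fin

If the cost may depend on the control, the example also covers the convex control set $U=[-1,1]$, with $b(t,x,a)=a$. Take the integrand $\ell(t,x)+(1-u^2)^2$, of Bolza type. By Proposition \ref{classic}, its infimum is that of (\ref{cost}) for $U=\{-1,1\}$, which is also the minimum of (\ref{cost}) for $U=[-1,1]$. A minimizer would therefore satisfy $|u|=1$ almost everywhere, and there is none when $\phi\in\Omega$.

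The null set in Theorem \ref{main} cannot always be removed, and no single cost works for all laws. Indeed, let $\ell$ and $g$ be continuous, and let $z$ minimize $\int_0^1\ell(t,g_t+z_t)dt$ subject to $z_0=0$ and $|\dot z|\le3$. Let $u\in\{-1,1\}$ be the sign of $\dot z$, and put $f_t=z_t-\int_0^tu_sds$. Then $|\dot f|\le2$, so $u$ is optimal for the model problem driven by $g+f$.

\section{Second case: when the cost is quasi-analytic}

We now check that the regularity of the cost in Theorem \ref{main} cannot be raised. It is enough to consider the model problem (\ref{model}). We assume that
\begin{equation}\label{rough}
\mbox{$g$ agrees with no Lipschitz function on a set of positive measure.}
\end{equation}

This holds almost surely for fBm of any Hurst index $H\in(0,1)$. To see it, let $\pi_h(t)$ be the proportion of $s\in[t,t+h]$ with $|g_s-g_t|\le Lh$, where $L$ is an integer. If $g$ agrees with an $L$-Lipschitz function on a set $E$, then $\pi_h(t)\to1$ as $h\to0$ for almost every $t\in E$. But $\mathbb E\,\pi_h(t)=O(h^{1-H})$, so for each fixed $t$ this convergence has probability zero. Fubini's theorem gives (\ref{rough}).

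\begin{prop}\label{bang}
Assume (\ref{rough}). Let $\ell\in C^\infty(\R^2)$ be such that $\partial_x\ell$ has no zero of infinite order. Then every optimal relaxed control of the model problem is ordinary.
\end{prop}
\pf{Proposition \ref{bang}} This is the usual exclusion of singular arcs. Let $x=g+y$ be optimal, with $|\dot y|\le1$. Suppose that $\partial_x\ell(t_0,x_{t_0})<0$ for some $t_0\in(0,1)$. On a short interval $[s,s']$ around $t_0$, the largest $1$-Lipschitz function with the same end values as $y$ is $\min(y_s+t-s,\ y_{s'}+s'-t)$. Since $\ell$ is strictly decreasing in $x$ near $(t_0,x_{t_0})$, optimality forces $y$ to equal this function. The case $\partial_x\ell>0$ is symmetric. Thus $|\dot y|=1$ almost everywhere outside
$$Z=\{t:\ \partial_x\ell(t,x_t)=0\},$$
and it remains to prove that $Z$ is a null set.

If $t\in Z$, some partial derivative $f$ of $\partial_x\ell$, possibly of order zero, satisfies $f(t,x_t)=0$ and $\nabla f(t,x_t)\ne0$. There are countably many such $f$, and each set $\{f=0,\ \nabla f\neq0\}$ is a smooth one-dimensional manifold. By Sard's theorem, its points with $\partial_xf=0$ project onto a null set of times. Its other points are covered by countably many graphs $x=\zeta(t)$ of Lipschitz functions, and each set $\{t:\ g_t=\zeta(t)-y_t\}$ is null by (\ref{rough}).\fin

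\begin{corollary}\label{dich}
Consider the model problem (\ref{model}) driven by an fBm of index $H\in(0,1)$.
\begin{itemize}
\item[(i)] If $\sum M_{k-1}/M_k=\infty$, then almost surely every $\ell\in C\{M\}$ admits an optimal ordinary control.
\item[(ii)] If $\sum M_{k-1}/M_k<\infty$, there is an $\ell\in C\{M\}$ which almost surely admits none.
\end{itemize}
\end{corollary}
\pf{Corollary \ref{dich}} Part (ii) is contained in Theorem \ref{main}. For (i), Proposition \ref{bang} applies unless $\partial_x\ell$ has a zero of infinite order. In that case, the restriction of $\partial_x\ell$ to any line through this zero belongs to the quasi-analytic class of the sequence $(M_{k+1}/M_1)$, and so vanishes. Then $\ell$ does not depend on $x$, and every control is optimal.\fin

Our construction relies on the dependence of the cost on time. We have not determined whether, for the model problem driven by fBm, existence can fail for a smooth cost $\ell(x)$.

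\end{document}
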